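# The Price of Bilinear Conflict Redistribution in Evidential Learning from Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief function theory has recently been proposed as a foundation for online learning from expert advice. The resulting algorithms remove conflicting evidence by Dempster's normalization, for which many substitutes are known. In this article we determine how well one can learn with the substitutes that are bilinear, treat the experts symmetrically, and intersect non-conflicting focal sets. This family includes the rules of Yager and of Dubois and Prade. We show that, when predictions are sampled from the pignistic or plausibility transform, every such rule has linear regret, already on i.i.d. data. We then determine the best competitive ratio of a fixed learner in the family against the best of $N$ experts. For pignistic predictions, it is $(1+o(1))\ln N$ if each observation is encoded by a simple mass function on the correct experts. It falls to $(1+o(1))\ln N/\ln\ln N$ if any symmetric encoding that never excludes a correct expert is allowed. For cautious predictions with abstention cost $\alpha\in(0,1]$, it is $\Theta(1+\sqrt{\alpha N})$. Yager's rule attains the first rate, and we construct rules attaining the other two. Dempster's rule, in comparison, attains ratios arbitrarily close to one.

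## 1 Introduction

In *learning from expert advice* (LEA), a learner predicts a sequence of labels after consulting $N$ experts, and its loss is compared with that of the best expert in hindsight [4, 9]. Campagner, Arredondo, Ciucci and Cabitza [3] recast this problem in *belief function theory* (BFT) [13]. Their learner holds a mass function over the experts and combines it with one piece of evidence per round. They recover Halving and Weighted Majority in this way, and introduce an abstaining learner, Evidential Weighted Majority. They leave open what can be gained from other update mechanisms, such as non-simple evidence, and they ask for lower bounds for the approach.

The most debated part of such an update is its treatment of *conflict*. Dempster's rule discards the mass of contradictory pairs of focal sets and rescales the rest. Criticism of this step [19] has led to many rules that redistribute the conflict instead, notably those of Yager [18] and of Dubois and Prade [6]; see [10, 14] for overviews. Rules have been compared through axioms and examples [14], through their geometry [5], and by simulation with two sources [17]. We know of no comparison by worst-case online loss. The question also has a computational side. A *bilinear* rule can be run by storing one random focal set, whereas the mass functions in [3] may have exponentially many.

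The closest results come from online algorithms. With undiscounted evidence and pignistic predictions, Yager's rule is the randomized marking algorithm [2, 7], whose relation to LEA was studied by Blum and Burch [1]. Its harmonic competitive ratio is classical, but concerns a single rule. Limits of learning with a finite state go back to Hellman and Cover [8], and memory bounds for LEA appear in [12, 16]. Small memory does not by itself force linear regret, since polylogarithmic memory in $N$ and the horizon suffices against an oblivious adversary [12]. For unrestricted learners with abstention cost below $1/2$, Neu and Zhivotovskiy [11] obtain regret independent of the horizon.

We make two contributions, both about bilinear rules that are symmetric in the experts and conjunctive in the absence of conflict. First, we prove lower bounds for the entire family. They show that the sublinear regret obtained in [3, Theorem 3.2] extends to none of its members. Second, we construct members that match our bounds on the competitive ratio. These improve on Yager's rule by a factor of order $\ln\ln N$ for pignistic predictions, using non-simple evidence, and quadratically for cautious predictions. Complete proofs are in the Appendix.

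## 2 Background

Let $\mathcal H$ be a set of $N\ge2$ experts giving binary advice, and let $W_t\subseteq\mathcal H$ be the set of those who err in round $t$. Advice and labels are adversarial, so any sequence $W_1,\dots,W_T$ may occur. We write $L_h$ for the number of errors of $h$, $L^*=\min_hL_h$, and $H_n=\sum_{i=1}^n1/i$.

A *mass function* is a probability distribution on $2^{\mathcal H}$, and its *focal sets* are the sets of positive mass. An evidential learner starts from the vacuous mass function $m^1(\mathcal H)=1$ and updates it by $m^{t+1}=m^t\otimes e_{W_t}$. It is specified by an evidence model $e$, a combination rule $\otimes$, and a decision rule.

An *evidence model* assigns to each $W$ a mass function $e_W$ whose focal sets all contain $\mathcal H\setminus W$. We require $e_{\pi W}(\pi B)=e_W(B)$ for every permutation $\pi$ of $\mathcal H$. Two models, with parameter $p\in(0,1]$, will be important:

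- *Simple evidence*, used in [3], puts mass $p$ on $\mathcal H\setminus W$ and $1-p$ on $\mathcal H$.
- *Expert-wise evidence* is the law of the set obtained from $\mathcal H$ by deleting each member of $W$ independently with probability $p$.

For $p<1$, the learning rate $\eta$ is defined by $p=1-e^{-\eta}$.

Dempster's rule gives the mass $m(A)e(B)$ to $A\cap B$ and then conditions on this set being nonempty. We study the following alternatives.

**Definition 2.1.** A *bilinear rule* has the form
$$(m\otimes e)(C)=\sum_{A,B}m(A)\,e(B)\,K(A,B;C),$$
where:

1. $K(A,B;\cdot)$ is a probability distribution on the nonempty subsets of $\mathcal H$;
2. $K(A,B;A\cap B)=1$ whenever $A\cap B\ne\emptyset$;
3. $K(\pi A,\pi B;\pi C)=K(A,B;C)$ for every permutation $\pi$.

A *bilinear learner* uses a bilinear rule and any evidence model. Neither commutativity nor associativity is assumed.

**Example 2.1.** When $A\cap B=\emptyset$, Yager's rule sends the mass to $\mathcal H$, and the Dubois–Prade rule sends it to $A\cup B$. Both are bilinear. So are the rule that keeps the mass on $A$, the rule that spreads it uniformly over the singletons, and all fixed mixtures of these.

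We consider three decision rules. The *cautious* rule, that of Evidential Weighted Majority, draws $A$ from $m^t$. It follows $A$ if its members agree, and otherwise abstains at cost $\alpha\in(0,1]$. The *pignistic* rule [15] draws $A$ and follows a uniformly random member of it. The *plausibility* rule, used in [3] to recover Weighted Majority, follows $h$ with probability proportional to $\sum_{A\ni h}m^t(A)$. A wrong prediction costs 1.

Let $\mathrm{Loss}$ be the learner's expected total loss. Its *regret* is $\mathrm{Loss}-L^*$. Its *competitive ratio* is the infimum of those $r$ for which, with some constant $c_0$ depending on the learner,
$$\mathrm{Loss}\le rL^*+c_0\quad\text{on all finite sequences.}\tag{1}$$
Taking $W_t=\mathcal H$ for all $t$ shows that the ratio is at least 1.

**Example 2.2.** Take Yager's rule with $p=1$ and $\mathcal H=\{a,b,c\}$, and suppose all the mass is on $\{a\}$. If $a$, $b$ and $c$ err in turn, the mass moves to $\mathcal H$, then to $\{a,c\}$, and back to $\{a\}$. Each expert has erred once, while the pignistic loss is $1+\frac13+\frac12=H_3$.

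## 3 Methods

We first prove lower bounds for all bilinear learners, and then give rules that attain them. The table lists the resulting competitive ratios. Its last two rows are infima over learners, with asymptotics as $N\to\infty$.

| Rule and evidence | Pignistic | Cautious |
|---|---|---|
| Dempster, simple | at most $\eta/p$ | at most $\eta/p$ |
| Yager, simple | $H_N$ | $1+\alpha(N-1)$ |
| Best bilinear, simple | $(1+o(1))\ln N$ | $\Theta(1+\sqrt{\alpha N})$ |
| Best bilinear, any evidence model | $(1+o(1))\ln N/\ln\ln N$ | $\Theta(1+\sqrt{\alpha N})$ |

### 3.1 Lower Bounds for Bilinear Rules

**Classical Rules** The first two rows are elementary and serve as baselines.[^1] The upper bound $H_N$ is the marking argument of [2, 7].

**Proposition 3.1.** *Assume simple evidence.*

*(a) For $p<1$, Dempster's rule with pignistic or cautious decisions satisfies*
$$\mathrm{Loss}\le\frac\eta pL^*+\binom N2\frac1{1-e^{-\eta/2}}.$$

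*(b) For every $p\in(0,1]$, Yager's rule has ratio exactly $H_N$ with pignistic decisions, and exactly $1+\alpha(N-1)$ with cautious decisions. The ratios of the Dubois–Prade rule are at least as large.*

*Proof.* See Appendix A.4. □

Since $\eta/p\le1+\eta$, tuning $\eta$ to the horizon gives Dempster's rule sublinear regret.

[^1]: We do not rely on the $N$-independent bound of [3, Theorem 3.4]. Read as a regret bound, it cannot hold for all the losses admitted there. With all binary functions as experts and $T$ distinct instances, the learner always abstains and $L^*=0$. For $\alpha=1/2$ and $\eta=1/4$ its regret is $T/2$, while the stated bound is below $0.35\,T$.

**Arbitrary Evidence** No tuning has the same effect on a bilinear rule with pignistic or plausibility decisions.

**Theorem 3.1.** *Consider a bilinear learner with pignistic or plausibility decisions. Its rule and evidence model may change from round to round, according to any schedule fixed in advance, which may depend on $T$.*

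*(a) For all $N\ge2$ and $T\ge1$, some sequence of length $T$ forces regret at least $T/(78N)$.*

*(b) There are numbers $r_N=(1-o(1))\ln N/\ln\ln N$, independent of the learner, such that for all large $N$ and all $T\ge1$, some sequence of length $T$ forces*
$$\mathrm{Loss}\ge r_NL^*+\frac T{N\ln N}.$$

*Both bounds also hold in expectation under i.i.d. distributions that do not depend on the learner.*

*Proof.* See Appendix A.2. □

In part (b), one expert errs about $\ln N/\ln\ln N$ times less often than every other. Even so, the probability of following it is $o(1)$ as $N\to\infty$, uniformly over all rounds.

**Simple Evidence** From now on, the rule and evidence model are fixed over time. For the evidence used in [3], a stronger bound holds, so that Yager's rule is asymptotically optimal in the family.

**Theorem 3.2.** *Every bilinear learner with simple evidence and pignistic decisions has ratio at least $(1-o(1))\ln N$. The $o(1)$ term is independent of the rule and of $p$.*

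*Proof.* See Appendix A.3. □

**Cautious Prediction** With the decision rule of Evidential Weighted Majority and a fixed abstention cost, the ratio becomes polynomial in $N$.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $N\ge2$ and $\alpha\in(0,1]$, every bilinear learner with cautious decisions has ratio at least $c(1+\sqrt{\alpha N})$.*

*Proof.* See Appendix A.3. □

### 3.2 Bilinear Rules Attaining the Lower Bounds

**Lazy Restart** Yager's rule answers every conflict by readmitting every expert. The *Lazy Restart* rule reacts to a conflict only with probability $\gamma$, and then starts again from a random fraction $q$ of the experts. Leaving a state only with small probability is a device from finite-memory testing [8]. Algorithm 1 describes the rule through a random set $A$ whose law is $m^t$. The choice $\gamma=q=1$ is Yager's rule.

**Algorithm 1** Lazy Restart, with parameters $\gamma,q\in(0,1]$

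```
A := the set of all experts
for t = 1, ..., T do
    Predict from A, pignistically or cautiously
    Observe the set W of wrong experts and draw B from e_W
    if A ∩ B is nonempty then
        A := A ∩ B
    else, with probability γ,
        A := a set containing each expert independently with
             probability q, conditioned on being nonempty
end for
```

**Theorem 3.4.** *(a) Let $u_N>1$ solve $u_N\ln u_N=H_N-1$, so that $u_N=(1+o(1))\ln N/\ln\ln N$. With expert-wise evidence, $p<1$, $q=1$, $\gamma=1/u_N$ and pignistic decisions, Lazy Restart has ratio at most $(\eta/p)\,u_N$.*

*(b) Let $\alpha N\ge1$. With simple evidence, $\gamma=q=(\alpha N)^{-1/2}$ and cautious decisions, Lazy Restart has ratio at most $2\sqrt{\alpha N}$.*

*Proof.* See Appendix A.4. □

Letting $\eta\to0$ in part (a) matches Theorem 3.1(b), including the leading constant. Part (b) matches Theorem 3.3 up to a constant factor. When $\alpha N<1$, Yager's rule already has cautious ratio below 2. This establishes the table.

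**Computational Complexity** With either evidence model, Algorithm 1 stores $N$ bits between rounds and uses $O(N)$ operations and biased coin flips per round. On each fixed sequence, its expected loss equals that of the learner that stores the whole mass function. The optimal rates are therefore attained in total time $O(TN)$.

## 4 Discussion and Interpretation

Dempster's rule returns conflicting mass in proportion to the mass that the surviving sets already hold. A small but persistent advantage of one expert therefore compounds. Under a bilinear rule, the destination of the conflicting mass does not depend on the rest of the state. The best expert keeps losing mass through its own errors, and recovers it only by outlasting other experts afresh. Theorem 3.1 bounds the level at which these two flows balance. It gives an argument for normalization that does not assume the sources of evidence to be independent.

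Theorems 3.2 and 3.4(a) answer, for bilinear pignistic learners, the question in [3] about non-simple evidence: it helps, by a factor of $(1+o(1))\ln\ln N$. Simple and expert-wise evidence give each expert the same plausibility, so under Dempster's rule and the plausibility transform both yield Weighted Majority. They differ in that simple evidence removes the wrong experts together. An adversary can make the best expert err along with a group, and the presence of that group in the focal set then records whether the removal took place. The proof of Theorem 3.2 exploits this record.

For cautious learners, the square root balances two costs. Large focal sets are likely to contain the best expert but cause many abstentions, while small ones rarely find it.

Our results do not cover rules whose redistribution depends on the current masses, such as proportional conflict redistribution [10]. They also exclude rules that distinguish experts by name, and decisions that maximize a transform instead of sampling from it. Only Theorem 3.1 allows the learner to vary with time or with the horizon.

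## 5 Conclusion

We have shown that replacing Dempster's normalization by a symmetric bilinear redistribution of conflict costs a factor that grows with the number of experts. We determined this factor asymptotically for pignistic decisions, and up to a constant for cautious ones. Three questions remain open: 1) whether the lower bounds hold without symmetry; 2) what the leading constant is in the cautious case; 3) which mass-dependent rules achieve sublinear regret.

## Appendix

### A.1 The Random Focal Set

For a bilinear learner, $m^t$ is the law of a Markov chain $A_t$, which we call the *state*. It starts at $\mathcal H$. In round $t$ one draws $B_t\sim e_{W_t}$ and then $A_{t+1}\sim K(A_t,B_t;\cdot)$. A *conflict* is a round with $A_t\cap B_t=\emptyset$.

With pignistic decisions, round $t$ is charged $|A_t\cap W_t|/|A_t|$. With cautious decisions, it is charged $0$ if $A_t\cap W_t=\emptyset$, $1$ if $A_t\subseteq W_t$, and $\alpha$ otherwise. In both cases $\mathrm{Loss}$ is the expected total charge.

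Consider a *single-error round*, $W_t=\{j\}$. In any evidence model, $B_t$ equals $\mathcal H\setminus\{j\}$ with some probability $p$ independent of $j$, and equals $\mathcal H$ otherwise. In the first case we call the round *effective*.

An effective round deletes $j$ from the state, unless the state is $\{j\}$. In that case there is a conflict, with new state $C$. Put
$$F=C\setminus\{j\},\qquad k=|F|,\qquad I=\mathbb 1_{j\in C}.$$
By symmetry, the law of $(I,k)$ does not depend on $j$. Given $(I,k)$, the set $F$ is a uniform $k$-subset of $\mathcal H\setminus\{j\}$. If $k=0$, then $I=1$.

In all lower bounds, $h^*$ is a fixed expert, and we use $L^*\le L_{h^*}$.

### A.2 Proof of Theorem 3.1

Fix $0<\delta\le1/3$ and $\delta<\varepsilon<1$, and put $Z=N-1+\varepsilon$. Independently in each round, exactly one expert errs. It is $h^*$ with probability $\varepsilon/Z$, and each other expert with probability $1/Z$. Define
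$$\varphi_n=\prod_{i=1}^n\frac i{i+\delta},\qquad \rho=\frac{\varphi_{N-2}}{1-\varphi_{N-1}},\qquad \theta=\frac\rho{\rho+\varepsilon-\delta},$$
where $\varphi_0=1$. Note that $n(\varphi_{n-1}-\varphi_n)=\delta\varphi_n$.

**Lemma A.1.** *For $1\le k\le N-1$, we have $k\varphi_{k-1}/(N-1)\le\rho(1-\varphi_k)$.*

*Proof.* Equality holds at $k=N-1$, so it suffices to show that $k\varphi_{k-1}/(1-\varphi_k)$ is nondecreasing. From $k$ to $k+1$, the numerator is multiplied by $1+\frac{1-\delta}{k+\delta}$. Since
$$1-\varphi_k=\delta\sum_{i=1}^k\frac{\varphi_i}i\ge\delta\varphi_{k+1}H_k,$$
the denominator is multiplied by at most $1+\frac1{(k+1)H_k}$. For $k=1$, we have $\frac{1-\delta}{1+\delta}\ge\frac12$. For $k\ge2$, we have $\frac{1-\delta}{k+\delta}\ge\frac2{3(k+1)}\ge\frac1{(k+1)H_k}$. □

Set $\varphi(A)=\varphi_{|A|-1}$ if $h^*\in A$, and $\varphi(A)=0$ otherwise. Let $\Phi_t=\mathbb E\,\varphi(A_t)$, with the expectation over both the data and the chain.

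**Lemma A.2.** *$\Phi_t\le\theta$ for every $t$.*

*Proof.* Use the values of $p$ and the law of $(I,k)$ belonging to round $t$. Put
$$g=\mathbb E[1-I\varphi_k],\qquad f=\mathbb E\Big[\frac{k\,\varphi_{k-1+I}}{N-1}\Big].$$
Both lie in $[0,1]$, and $f\le\rho g$ by Lemma A.1. Given $A_t=A$, the expected change of $\varphi$ is $p/Z$ times:

- $n(\varphi_{n-1}-\varphi_n)-\varepsilon\varphi_n=-(\varepsilon-\delta)\varphi_n$, if $A$ consists of $h^*$ and $n\ge1$ other experts;
- $-\varepsilon g$, if $A=\{h^*\}$;
- $f$, if $A$ is another singleton;
- $0$, otherwise.

Each expression is at most $f(1-\varphi(A))-(\varepsilon-\delta)g\varphi(A)$. Hence
$$\Phi_{t+1}\le\Phi_t+\frac pZ\big[f(1-\Phi_t)-(\varepsilon-\delta)g\Phi_t\big].$$
The right side is nondecreasing in $\Phi_t$, because $f+(\varepsilon-\delta)g\le1+\varepsilon\le Z$. At $\Phi_t=\theta$ it is at most $\theta$, because $f\le\rho g$. Finally, $\Phi_1=\varphi_{N-1}\le\rho/(\rho+1)\le\theta$, and the claim follows by induction. □

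Let $\pi_t$ be the overall probability that the learner follows $h^*$ in round $t$. Since $\varphi_n\ge1/(n+1)$, pignistic decisions satisfy $\pi_t\le\theta$. For plausibility decisions, fix the data and let $A\sim m^t$. By Cauchy–Schwarz and $\mathbb E|A|\ge1$,
$$\Big(\frac{\Pr(h^*\in A)}{\mathbb E|A|}\Big)^2\le\mathbb E\,\frac{\mathbb 1_{h^*\in A}}{|A|}.$$
Averaging over the data and using Jensen's inequality, we get $\pi_t\le\sqrt\theta$ for both decision rules.

In round $t$, the expected loss of the learner is $(1-\pi_t+\varepsilon\pi_t)/Z$, and that of $h^*$ is $\varepsilon/Z$.

For (a), take $\delta=1/3$ and $\varepsilon=2/3$. Then $\rho\le1/(1-\varphi_1)=4$, so $\theta\le12/13$ and $1-\sqrt\theta\ge1/26$. The expected excess loss per round is $(1-\varepsilon)(1-\pi_t)/Z\ge1/(78N)$.

For (b), take
$$\delta=\frac{\ln\ln N}{\ln N},\qquad \varepsilon=\delta+\frac{\sqrt{\ln\ln N}}{\ln N}.$$
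The inequality $(1+1/i)^\delta\le1+\delta/i$ gives $\varphi_n\le(n+1)^{-\delta}$. Thus $\rho\le(1+o(1))/\ln N$ and $\theta\le\rho/(\varepsilon-\delta)\to0$. With $r_N=(1-\sqrt\theta-1/\ln N)/\varepsilon$, we obtain $\mathbb E[\mathrm{Loss}-r_NL_{h^*}]\ge T/(N\ln N)$.

In both parts, some fixed sequence achieves at least the expectation. □

### A.3 Proofs of Theorems 3.2 and 3.3

Fix a bilinear learner satisfying (1). Call a conflict in a single-error round an *exit* if $k\ge1$. In this subsection, put
$$\gamma=\Pr(k\ge1),\qquad u=1/\gamma,\qquad q=\frac{\mathbb E[k\mid k\ge1]}{N-1},\qquad a=\lceil1/p\rceil\le2/p.$$

These quantities are well defined, because (1) forces $p,\gamma>0$. To see this, let $h^*$ err once and then let the others err cyclically, one at a time. If $p=0$, the state remains $\mathcal H$. If $p>0$ and $\gamma=0$, then with probability $p$ the expert $h^*$ is deleted and never returns. In either case the loss is unbounded while $L^*\le1$.

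The adversary uses three operations, where $h^*\in S\subsetneq\mathcal H$:

- $\mathrm{burst}(\lambda)$, for an integer $\lambda\ge2$, consists of $\lambda a$ rounds with $W_t=\{h^*\}$.
- $\mathrm{probe}(S,b)$ consists of $b$ rounds with $W_t=S$.
- $\mathrm{flush}(S)$ makes the experts outside $S$ err cyclically, one at a time, forever.

If the state $A$ meets $S$, a flush takes it to $A\cap S$ almost surely. Otherwise we call the flush a *search*. In a search, exits occur until one has $F\cap S\ne\emptyset$, and the state then settles at $F\cap S$. Each exit succeeds independently with a probability $\nu=\nu(|S|)\ge q>0$. Since the members of $S$ are symmetric, the final state of a search satisfies
$$\Pr(h^*\in A)=q/\nu,\qquad \Pr(A=\{h^*\})\le1/|S|.\tag{2}$$

We may concatenate finitely many operations, starting each from the final state of the previous one. The bound $\mathrm{Loss}\le rL_{h^*}+c_0$ remains valid for such a concatenation. Indeed, truncate each flush after $n$ rounds, which leaves $L_{h^*}$ unchanged, and give each operation its own random choices. Almost surely, the truncated and untruncated runs have the same total charge for all large $n$. Fatou's lemma gives the claim.

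**Lemma A.3.** *From any state, $h^*$ is absent at the end of a burst with probability at least $\gamma/3$. From any state other than $\{h^*\}$, this probability is at least $1-e^{-\lambda}$.*

*Proof.* From a state other than $\{h^*\}$ no conflict occurs, and one effective round deletes $h^*$. Since $(1-p)^{\lambda a}\le e^{-\lambda}$, the second claim follows. From $\{h^*\}$, an exit occurs within the first $a$ rounds with probability at least $1-e^{-\gamma}\ge(1-1/e)\gamma$. One of the next $a$ rounds is effective with probability at least $1-1/e$, and $(1-1/e)^2>1/3$. □

**Lemma A.4.** *A search for $S$ has expected loss at least $D/p$, where one may take:*

*(i) $D=u/\nu$, for pignistic or cautious decisions;*

*(ii) $D=\alpha q(N-1-|S|)/\nu$, for cautious decisions;*

*(iii) $D=\ln\frac{N-1}{|S|\ln N}-H_{|S|}$, for pignistic decisions and $N\ge3$.*

*Proof.* Whether a round is effective is independent of the current state. So $p$ times the expected loss equals the expected charge in effective rounds, and we bound the latter.

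(i) The expected number of conflicts is $u/\nu$, and each is charged 1.

(ii) After an exit, each member of $F\setminus S$ is deleted or causes a conflict, no later than the next exit. These are distinct effective rounds, each charged at least $\alpha$. At an exit, $\mathbb E|F\setminus S|=q(N-1-|S|)$. The pairs $(|F|,|F\cap S|)$ at successive exits are i.i.d., so Wald's identity gives the claim.

(iii) We may assume $D>0$. Consider the effective rounds after an exit, up to and including the next exit, if there is one. The state shrinks by one expert at a time. Hence these rounds are charged at least
$$Y=\begin{cases}H_k&\text{if }F\cap S=\emptyset,\\ \max\{0,H_k-H_{|S|}\}&\text{otherwise.}\end{cases}$$
Let $k_0=(N-1)/(|S|\ln N)$ and $\nu_k=\Pr(F\cap S\ne\emptyset\mid k)$. If $k\ge k_0$, then $Y\ge D\ge D\nu_k$. If $k<k_0$, then $\nu_k\le k|S|/(N-1)<1/\ln N$, and so
$$\mathbb E[Y\mid k]\ge1-\nu_k\ge(\ln N-1)\nu_k\ge D\nu_k.$$
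Thus $\mathbb EY\ge D\nu$, and Wald's identity applies again. □

We now assemble the operations. Choose integers $s\ge2$, $J\ge0$, $b\ge1$, and sets $P$ and $S_0\supset\dots\supset S_J\ni h^*$ with
$$P\cap S_0=\{h^*\},\qquad |P|=s,\qquad |S_i|=s^{J+1-i}.$$
A *cycle* has four steps:

1. $\mathrm{flush}(P)$, then $\mathrm{burst}(\lambda)$;
2. $\mathrm{flush}(S_0)$;
3. for $i=1,\dots,J$: $\mathrm{probe}(S_i,b)$, then $\mathrm{flush}(S_i)$;
4. $\mathrm{burst}(\lambda)$.

**Lemma A.5.** *Assume that $J=0$ or that the evidence is simple. Suppose that every search for one of the $S_i$ has expected loss at least $D/p\ge0$. Then, with $\beta=1/s+e^{-\lambda}$,*
$$r\,(2\lambda a+Jb)\ \ge\ \frac{1-\beta}{1+6u\beta}\Big[1+J\Big(1-\frac1s\Big)\big(1-(1-p)^b\big)\Big]\frac Dp.\tag{3}$$
*If $J=0$, this also holds with $\beta=1/s+e^{-\lambda}q/\nu(s)$.*

*Proof.* Suppose a cycle starts with $h^*$ absent. By (2) and Lemma A.3, with probability at least $1-\beta$ the state after step 1 lies in $P\setminus\{h^*\}$. Condition on such a state. It is disjoint from $S_0$, so step 2 is a search.

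A permutation supported on $S_i$ fixes this state. It also fixes every $W_t$ from the start of step 2 to the end of $\mathrm{flush}(S_i)$. At that point, therefore, the state is a nonempty subset of $S_i$ whose law is invariant under such permutations. In particular, a uniformly random member of it is uniform on $S_i$. This has two consequences.

First, just before $\mathrm{probe}(S_i,b)$, the state $A$ is contained in $S_i$ with probability at most $|S_i|/|S_{i-1}|=1/s$. If it is not, the probe replaces it by $A\setminus S_i$ with probability $1-(1-p)^b$, because the evidence is simple. The next flush is then a search. So the square bracket in (3) is a lower bound on the expected number of searches in steps 2 and 3.

Second, the state before step 4 equals $\{h^*\}$ with probability at most $1/s$. By Lemma A.3, and by (2) when $J=0$, the cycle ends with $h^*$ present with probability at most $\beta$.

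Removing the conditioning, a cycle that starts with $h^*$ absent ends with $h^*$ present with probability at most $2\beta$. Now repeat the cycle, and let $v_n$ be the probability that $h^*$ is absent at the start of the $n$-th one. Applying Lemma A.3 to step 4,
$$v_{n+1}-v_n\ge\frac\gamma3(1-v_n)-2\beta v_n.$$
Summing this inequality gives $\liminf_n\frac1n\sum_{i\le n}v_i\ge1/(1+6u\beta)$. The long-run loss per cycle is therefore at least the right side of (3), while $h^*$ errs $2\lambda a+Jb$ times per cycle. □

One case of the lemma serves both theorems. Take $J=0$, $6\le s\le N/2$, $\lambda=\lceil\ln s\rceil$ and $D=u$. Then $\beta\le2/s\le1/3$, and (3) gives
$$r\ge\frac23\cdot\frac u{4\lambda(1+12u/s)}\ge\frac{\min\{u,s\}}{78\lceil\ln s\rceil}.\tag{4}$$

**Proof of Theorem 3.2.** Let $N$ be large, $s=\lceil\ln^3N\rceil$ and $\lambda=\lceil\ln s\rceil$. If $u\ge\ln^2N$, then (4) gives $r\ge\ln N$.

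Otherwise $u\beta\le2/\ln N$. Put
$$J=\lceil(\ln\ln N)^3\rceil,\qquad \zeta=1/\ln\ln N,\qquad b=\lceil\zeta/p\rceil.$$
Then $\ln|S_0|=O((\ln\ln N)^4)$. So the required sets exist, and Lemma A.4(iii) allows $D=(1-o(1))\ln N$. Since $p(b-1)<\zeta$,
$$1-(1-p)^b\ge pb(1-p)^{b-1}\ge(1-\zeta)pb.$$
Moreover, $2\lambda a\le4\lambda b/\zeta=o(Jb)$. Thus (3) becomes $r(1+o(1))Jb\ge(1-o(1))Jb\ln N$, with error terms bounded by functions of $N$ alone. □

**Proof of Theorem 3.3.** Since $r\ge1$, it suffices to prove $r=\Omega(\sqrt{\alpha N})$ for $N\ge13$. Put
$$x=uq,\qquad R=\sqrt{\alpha(N-1)/2},\qquad s=\lfloor(N-1)/2\rfloor\ge6.$$
For $|S|\le s$, the geometric mean of bounds (i) and (ii) of Lemma A.4 allows $D=R\sqrt x/\nu$.

*Case 1: $x\le1$.* Repeat $\mathrm{burst}(2)$ followed by $\mathrm{flush}(\{h^*\})$. Here $\nu=q$. In each repetition $h^*$ errs at most $4/p$ times, and the flush is a search with probability at least $\gamma/3$. Hence
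$$r\ge\frac{\gamma R\sqrt x}{12q}=\frac R{12\sqrt x}\ge\frac R{12}.$$

*Case 2: $x>1$ and $u\le N$.* Put $z=x/\nu(s)>1$ and $\lambda=2+\lceil\ln z\rceil$. Apply Lemma A.5 with $J=0$ and its second value of $\beta$. Then $\beta\le1/6+e^{-2}\le1/3$ and $u\beta=u/s+ze^{-\lambda}\le4$. Also $D\ge R\sqrt z$. Hence
$$r\ge\frac{2/3}{25}\cdot\frac{R\sqrt z}{4(3+\ln z)}\ge\frac R{450}.$$

*Case 3: $u>N$.* Inequality (4) gives $r=\Omega(N/\ln N)$, which suffices because $\alpha\le1$. □

### A.4 Proofs of Theorem 3.4 and Proposition 3.1

Here $\gamma$ and $q$ are again the parameters of Algorithm 1. We begin with two reductions.

*Epochs.* Fix an expert $h$. Extend the given sequence by infinitely many rounds with $W_t=\mathcal H$, and cut the run into *epochs* after each restart. All epochs are almost surely finite. Suppose that:

- from any state and time, the expected loss until the end of the current epoch is at most $\Gamma$;
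- for each epoch after the first, given its starting time, its expected loss is at most $r$ times the expected number of errors of $h$ in it.

Then $\mathrm{Loss}\le rL_h+(r+1)\Gamma$. To see this, sum the second condition over the epochs that start by round $T$, and add $\Gamma$ for the first epoch. These epochs contain at most $L_h$ errors of $h$ in the original rounds. They also contain at most $\Gamma$ appended rounds in expectation, since each such round has loss 1.

*Thinning.* With simple evidence, a bound $\mathrm{Loss}\le rL_h+c_0$ for $p=1$ implies $\mathrm{Loss}\le rL_h+c_0/p$ for every $p$. Indeed, the chain is the $p=1$ chain run on a subsequence that retains each round independently with probability $p$. On this subsequence, its expected charge is $p\cdot\mathrm{Loss}$, and $h$ errs $pL_h$ times in expectation.

**Proof of Theorem 3.4(a).** Write $u=u_N$ and $d_t=|A_t\setminus B_t|$. Given $A_t$, the expectation of $d_t/|A_t|$ is $p$ times the charge of round $t$.

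In a round without conflict, $d_t/|A_t|\le H_{|A_t|}-H_{|A_{t+1}|}$. These terms sum to at most $H_N-1$ over an epoch. Each conflict contributes 1, and the expected number of conflicts until a restart is $u$. So we may take $\Gamma=(H_N-1+u)/p$.

We next count the errors of $h$ in an epoch. Let $\tau$ be the first round by which every expert other than $h$ has been omitted from some $B_t$ since the epoch began. No conflict occurs before $\tau$, so the epoch includes round $\tau$. Let $n$ be the number of errors of $h$ in the epoch up to and including round $\tau$.

Because the evidence is expert-wise, the omissions of $h$ are independent of $\tau$. So, given $\tau$, with probability $e^{-\eta n}$ the expert $h$ has not yet been omitted, and the state after round $\tau$ is $\{h\}$. Each further error of $h$ then ends the epoch with probability $p/u$. Given $\tau$, the expected number of errors of $h$ in the epoch is therefore at least
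$$n+\frac{ue^{-\eta n}}p\ \ge\ \frac{\eta n+e^{\ln u-\eta n}}\eta\ \ge\ \frac{1+\ln u}\eta,$$
where we used $p\le\eta$ and $e^y\ge1+y$. The epoch reduction gives the ratio
$$\frac\eta p\cdot\frac{H_N-1+u}{1+\ln u}=\frac\eta p\,u.\qquad\square$$

**Proof of Theorem 3.4(b).** By thinning, assume $p=1$. Every abstention shrinks the state, and every mistake is a conflict. An epoch starting from $C$ thus has expected loss at most $\alpha|C|+1/\gamma$, and we may take $\Gamma=\alpha N+1/\gamma$.

Draw $C$ without conditioning on $C\ne\emptyset$, and count both the loss and the errors as zero if $C$ is empty. This multiplies the two expectations by the same factor. The expected loss is now at most $\alpha qN+1/\gamma=2\sqrt{\alpha N}$. It remains to show that the expected number of errors of $h$ is at least 1.

Condition on $C'=C\setminus\{h\}$. Consider the shortest stretch of rounds, from the start of the epoch, in which every member of $C'$ errs. This stretch is empty if $C'$ is. No conflict precedes its last round, so it lies within the epoch.

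If $h$ errs in the stretch, we are done. Otherwise, with probability $q$ we have $h\in C$, and the state at the end of the stretch is $\{h\}$. The epoch then contains $1/\gamma$ errors of $h$ in expectation, and $q/\gamma=1$. □

**Proof of Proposition 3.1.** (a) Let $w^t$ be the unnormalized combination of the evidence before round $t$, and put $Z_t=1-w^t(\emptyset)$. Let $\mu_t$ be the $m^t$-mass of the subsets of $W_t$. Then $Z_{t+1}=Z_t(1-p\mu_t)$. The sets containing $h$ have total $w^{T+1}$-mass $e^{-\eta L_h}$, so
$$p\sum_t\mu_t\le-\ln Z_{T+1}\le\eta L^*.$$

Any other loss arises from a focal set containing two experts $h,h'$ who disagree in the current round. Suppose that they have so far erred $\ell$ and $\ell'$ times, and disagreed $d$ times. The sets containing both have $w^t$-mass $e^{-\eta(\ell+\ell'+d)/2}$, while $Z_t\ge e^{-\eta(\ell+\ell')/2}$. Their $m^t$-mass is thus at most $e^{-\eta d/2}$. Summing over $d\ge0$ and over pairs proves the bound.

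(b) For Yager's rule with $p=1$, every epoch contains an error of every expert. By the counts in the two preceding proofs, its loss is at most $H_N$ with pignistic decisions and at most $1+\alpha(N-1)$ with cautious ones. The two reductions give the upper bounds.

For the lower bounds, apply $\mathrm{flush}(\{h^*\})$. Then repeatedly let $h^*$ alone err once, and flush again. The error costs the learner 1. Under either rule, it moves the state to $\mathcal H$ with probability $p$. From $\mathcal H$, the flush has expected pignistic loss $(H_N-1)/p$ and expected cautious loss $\alpha(N-1)/p$. Each error of $h^*$ therefore costs $H_N$ or $1+\alpha(N-1)$, respectively. □
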